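\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{exNE}{Example NE}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\us}{u^\star}
\newcommand{\ud}{u^\dagger}
\newcommand{\sn}[1]{[\![#1]\!]}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator*{\minimize}{minimize}

\title{Gaussian Process Collocation for Nonlinear PDEs:\\ Unique Minimizers and Optimal Rates Beyond the RKHS}
\author{Claude}
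\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian process method of Chen, Hosseini, Owhadi and Stuart solves a nonlinear PDE by minimizing a reproducing kernel Hilbert space (RKHS) norm under collocation constraints. Its convergence theory requires the solution to lie in the RKHS, and it leaves open whether the nonconvex problem has a single minimizer. We address both points for equations of any order and type, using Sobolev kernels and quasi-uniform points. We prove that: (1) if the solution is unique, lies in the RKHS, and has a stable linearization, then the minimizer is unique on all sufficiently fine point sets; (2) for stable equations with a polynomial nonlinearity obeying one a priori inequality, the minimizer is still unique and convergent when the solution lies outside the RKHS, however much the kernel oversmooths; (3) the Gauss--Newton iteration converges locally to this minimizer. If the equation has order $m$ and its stability estimate loses no derivatives, then every solution in $H^r$, $r>m+d/2$, is recovered at the optimal rate $h^{r-m}$. This applies to Burgers' equation and to the regularized Eikonal equation, and we obtain the same rate for semilinear elliptic equations with any monotone nonlinearity. Uniqueness is also proved on arbitrary point sets, for elliptic problems and for the relaxed method with the Gaussian kernel. Counterexamples show that neither linear stability nor the a priori inequality can be omitted.
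\end{abstract}

\section{Introduction}\label{sec:intro}

For most of the history of numerical analysis, discretizing a differential equation meant writing down as many equations as unknowns. Solvers inspired by machine learning minimize a loss instead, and for a nonlinear equation the minimization is not convex. Two questions arise: (1) does it single out one function; and (2) is that function accurate when the prior model of the solution is wrong?

We study these questions for the Gaussian process (GP) solver of Chen, Hosseini, Owhadi and Stuart \cite{CHOS}. Their main theorem states that minimizers converge to the solution $\us$ of the PDE, provided that $\us$ is unique and belongs to the RKHS $\mU$ of the kernel. Our results strengthen this theorem as follows:
\begin{itemize}
\item the hypothesis $\us\in\mU$ is replaced by a fixed amount of smoothness, which does not depend on the kernel, and the rate of convergence adapts to the smoothness of $\us$;
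\item the minimizer is unique once the points are dense enough, and no other stationary point has comparable norm;
\item the minimizer attracts the Gauss--Newton iteration, so the function analyzed is one that can be computed.
\end{itemize}
These conclusions require stability assumptions that \cite{CHOS} does not make. We verify them for the three forward problems treated there, and we show that the first two conclusions fail without assumptions of this kind.

Subsection~\ref{sec:summary} presents the results for a semilinear elliptic equation. Earlier work is discussed in Subsection~\ref{sec:lit}, and Subsection~\ref{sec:outline} describes the rest of the article.

\subsection{Summary of the Results}\label{sec:summary}
We begin with the running example of \cite{CHOS}. On a bounded Lipschitz domain $\Omega\subset\R^d$ consider
\begin{equation}\label{eq:NE}
-\Delta\us+\tau(\us)=f\ \text{ in }\Omega,\qquad \us=g\ \text{ on }\partial\Omega .
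\end{equation}

\subsubsection{Optimal Recovery}
Let $X_0\subset\Omega$ and $X_\partial\subset\partial\Omega$ be finite sets whose fill distances, in $\Omega$ and $\partial\Omega$ respectively, are at most $h\le1$. The points are \emph{quasi-uniform} if any two of them are at least $\gamma h$ apart, where $\gamma>0$ is fixed. We denote the norm of $\mU$ by $\|\cdot\|$. We write $\mU=H^s(\Omega)$ when the two spaces agree up to equivalent norms, as they do for Mat\'ern kernels. The GP method approximates $\us$ by a solution $\ud$ of
\begin{equation}\label{eq:NEopt}
\minimize_{u\in\mU}\ \|u\|\quad\text{s.t.}\quad -\Delta u+\tau(u)=f\ \text{ on }X_0,\qquad u=g\ \text{ on }X_\partial .
\end{equation}
A function satisfying the constraints is called \emph{feasible}. The feasible set is weakly closed, so a minimizer exists whenever it is nonempty.

The existing theory rests on the bound $\|\ud\|\le\|\us\|$. If $\us\notin\mU$ this bound is lost. It is then unclear whether $\ud$ stays in any region where the nonlinearity is under control.

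\subsubsection{Convergence Theory}
Throughout, $a\lesssim b$ means $a\le Cb$ for small $h$, with $C$ independent of $h$ and of the points. We write $|y|_X^2:=\sum_{x\in X}|y(x)|^2$, and $C^j(\overline\Omega)$ denotes the restrictions of $C^j(\R^d)$ functions.

\begin{theorem}\label{thm:NE}
Let $\tau$ be continuous and nondecreasing, let $\mU=H^s(\Omega)$ with $s>2+d/2$, and let the points be quasi-uniform. Suppose that $\us\in C^2(\overline\Omega)$ solves \eqref{eq:NE}, and let $\ud$ be any minimizer of \eqref{eq:NEopt}.
\begin{enumerate}
\item[(a)] As $h\to0$, $\ud$ converges to $\us$ in $H^1(\Omega)$.
\item[(b)] If $\us\in H^r(\Omega)$ with $2+d/2<r\le s$, then, with a constant independent of $\tau$ and $\us$,
\[
\|\ud-\us\|_{H^1}+h^{d/2}\|\ud-\us\|_\infty\lesssim h^{r-2}\|\us\|_{H^r}.
\]
\item[(c)] If moreover $\tau$ is smooth, and $\partial\Omega$ is a union of smooth pieces sampled as in Subsection~\ref{sec:setup}, then the minimizer is unique for small $h$.
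\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:hermite} provides a smooth function $v$ whose derivatives up to order two agree with those of $\us$ at every collocation point. Thus $v$ is feasible, and $e:=\ud-v$ satisfies $\|e\|\le2\|v\|$. Since $\tau$ is monotone,
\begin{equation}\label{eq:sign}
e\,\Delta e\ge0\ \text{ on }X_0,\qquad e=0\ \text{ on }X_\partial .
\end{equation}
We claim that \eqref{eq:sign} alone implies
\begin{equation}\label{eq:onesided}
\|e\|_{H^1}\lesssim h^{s-2}\|e\|_{H^s}.
\end{equation}
Parts (a) and (b) then follow from the bounds on $v$ in Lemma~\ref{lem:hermite}, with \eqref{eq:sob} giving the maximum norm. Part (c) is proved in Subsection~\ref{sec:conv}.

To prove the claim, set $\rho=\Lambda h\le1$ and $E=\rho^{s-2}\|e\|_{H^s}$. The number $\Lambda\ge1$ will be chosen large, and the constants below do not depend on it. Cover $\overline\Omega$ by balls $B_k$ of radius $\rho$, centered in $\overline\Omega$, whose doubles $2B_k$ have bounded overlap. Each $D_k:=B_k\cap\Omega$ contains a ball of radius $c\rho$. Hence polynomials $\pi$ of bounded degree satisfy
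\begin{equation}\label{eq:poly}
\rho\sup_{2B_k}|\nabla\pi|\lesssim\sup_{2B_k}|\pi|\lesssim\rho^{-d}\int_{D_k}|\pi| .
\end{equation}
Extend $e$ to $H^s(\R^d)$. The Bramble--Hilbert lemma \cite{DS} and the Sobolev embedding give polynomials $\pi_k$ of degree less than $s$ and numbers $\epsilon_k$ such that
\[
|D^j(e-\pi_k)|\le\rho^{2-j}\epsilon_k\ \text{ on }2B_k\quad(j=0,1,2),\qquad \sum_k\rho^d\epsilon_k^2\lesssim E^2 .
\]
Put $a_k=\sup_{2B_k}|\pi_k|+\rho^2\epsilon_k$ and $b_k=\sup_{2B_k}|\nabla e|$. Applying \eqref{eq:poly} to $\pi_k$ and $\nabla\pi_k$ gives
\[
\sum_k\rho^da_k^2\lesssim\|e\|_{L^2}^2+E^2,\qquad \sum_k\rho^db_k^2\lesssim\|\nabla e\|_{L^2}^2+E^2 .
\]
The polynomial $q_k=\pi_k\Delta\pi_k$ satisfies $|e\Delta e-q_k|\lesssim a_k\epsilon_k$ on $2B_k$. Every point of $D_k$ is within $h$ of $X_0\cap2B_k$. By \eqref{eq:sign} and \eqref{eq:poly}, the negative part of $q_k$ therefore obeys
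\[
q_k^-\lesssim a_k\epsilon_k+\Lambda^{-1}\sup_{2B_k}|q_k|\quad\text{on }D_k .
\]
The weights $\varphi_k=1_{D_k}/\sum_l1_{D_l}$ lie between a positive constant and $1$ on $D_k$. Using \eqref{eq:poly} again,
\[
\int\varphi_kq_k=\int\varphi_k|q_k|-2\int\varphi_kq_k^-\ge\rho^d\Big((c-C\Lambda^{-1})\sup_{2B_k}|q_k|-Ca_k\epsilon_k\Big).
\]
For large $\Lambda$ the first term in the bracket is nonnegative. Summation over $k$ yields
\[
-\int_\Omega e\Delta e\le C\sum_k\rho^da_k\epsilon_k\lesssim(\|e\|_{L^2}+E)E .
\]
On $B_k\cap\partial\Omega$, which has measure $O(\rho^{d-1})$, we have $|e|\le hb_k$. Hence
\[
\int_{\partial\Omega}\big(|e||\nabla e|+e^2\big)\lesssim\sum_k\rho^{d-1}hb_k^2\lesssim\Lambda^{-1}\big(\|\nabla e\|_{L^2}^2+E^2\big).
\]
Friedrichs' inequality and Green's formula now give $\|e\|_{H^1}^2\lesssim(\|e\|_{L^2}+E)E+\Lambda^{-1}\|\nabla e\|_{L^2}^2$. Fixing $\Lambda$ large enough proves \eqref{eq:onesided}.
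\end{proof}

This proof uses monotonicity. Our general result, Theorem~\ref{thm:main}, needs neither monotonicity nor ellipticity.

\subsection{Relevant Literature}\label{sec:lit}
For linear PDEs the GP method is symmetric kernel collocation, whose error analysis is classical \cite{GW}. For nonlinear PDEs, \cite{CHOS} proves convergence by compactness. Batlle, Chen, Hosseini, Owhadi and Stuart \cite{Batlle} obtain rates by combining sampling inequalities with Lipschitz stability of the nonlinear equation; see also \cite{BS}. Their work is the closest to ours. When $\us\in\mU$ our rate is of the same kind as theirs, and we use their way of bounding residuals. Convergence in the norm of $\mU$ was shown by Lin and Du \cite{LD} and by Bacchetta, Ehring and Haasdonk \cite{BEH}; the latter allow the PDE to have several solutions. The convergence theorems of \cite{CHOS,Batlle,LD,BEH} all require a solution in $\mU$.

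Targets outside the RKHS are well understood for interpolation \cite{BL,NWW} and for some linear PDEs \cite{SW}. From \cite{BL,NWW} we take the idea of comparing with a smoothed function that has the same data. For nonlinear PDEs, Baptista et al.\ \cite{Baptista} allow rough solutions by changing the method: collocation is replaced by a penalty in a negative Sobolev norm. Regularized regression with misspecified kernels is studied in \cite{PIKS}, and posteriors under noisy collocation data in \cite{GaW}. We know of no earlier theorem for global minimizers under exact nonlinear constraints with $\us\notin\mU$.

Uniqueness of the minimizer is derived in \cite[Sec.~5.1]{CHOS} from the hypothesis that the feasible set lies on one side of a hyperplane through $\ud$. That hypothesis is verified there only for linear equations. In \cite[Assumption~3]{LD} uniqueness is assumed. Our proof follows the familiar principle that a nearest point is unique when distance times curvature is small \cite{Federer,Chavent}. The exchange of extra smoothness for a loss of derivatives goes back to Strang \cite{Strang} and Moser \cite{Moser}. The proof of \eqref{eq:onesided} is related to the construction of positive quadrature rules in \cite{MNW}. The main new ingredients are a curvature bound for the collocation constraints and the arguments that confine global minimizers whose norms are unbounded.

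\subsection{Outline of Article}\label{sec:outline}
Section~\ref{sec:abstract} treats minimum norm problems with almost flat constraints. Section~\ref{sec:PDE} contains the main theorem, two results for arbitrary point sets, and examples. Section~\ref{sec:sharp} gives a lower bound and two counterexamples, and Section~\ref{sec:end} discusses limitations. Sobolev space tools are collected in Appendix~\ref{app}.

\section{Conditioning GPs on Nearly Linear Observations}\label{sec:abstract}
This section isolates the geometric part of the argument. Subsection~\ref{sec:abs-setup} states the hypotheses, and Subsection~\ref{sec:abs-result} derives uniqueness and Gauss--Newton convergence from them.

\subsection{Constraints with Small Curvature}\label{sec:abs-setup}
Let $\mU$ be a Hilbert space and $Y$ a finite-dimensional normed space. Let $G:\mU\to Y$ be a $C^1$ function of finitely many bounded linear functionals, and consider
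\begin{equation}\label{eq:opt}
\minimize_{u\in\mU}\ \|u\|\quad\text{s.t.}\quad G(u)=0 .
\end{equation}
A feasible $u$ is \emph{stationary} if it is orthogonal to $\ker G'(u)$. The \emph{Gauss--Newton step} from $u$ is the element $u_+$ of least norm satisfying
\[
G(u)+G'(u)(u_+-u)=0 .
\]
This is the successive linearization scheme of \cite[Sec.~2.2.2]{Batlle}. For \eqref{eq:NE} it coincides with the algorithm of \cite[Sec.~3.4.2]{CHOS} with unit step size.

Fix a feasible $v$, and put $A=G'(v)$ and $\tn{e}=\|e\|+\|Ae\|_Y$. Let $\sn{\cdot}$ be a seminorm that depends on finitely many bounded linear functionals. For $\kappa>0$ define
\[
\mN=\{u\in\mU:\ \kappa\sn{u-v}\le1/20\}.
\]

\begin{assumption}\label{ass:abs}
We have $\kappa\|v\|\le1/400$, and:
\begin{enumerate}
\item[(i)] every $y\in Y$ equals $Aw$ for some $w$ with $\|w\|\le\|y\|_Y$;
\item[(ii)] $\sn{e}\le\tn{e}$ for all $e\in\mU$;
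\item[(iii)] $\|(G'(u)-G'(u'))e\|_Y\le\kappa\sn{u-u'}\sn{e}$ for all $u,u'\in\mN$ and $e\in\mU$.
\end{enumerate}
\end{assumption}

\subsection{Uniqueness and the Gauss--Newton Iteration}\label{sec:abs-result}

\begin{proposition}\label{prop:abs}
Under Assumption~\ref{ass:abs}, $\mN$ contains exactly one stationary point $\ud$. It satisfies $\tn{\ud-v}\le4\|v\|$ and
\begin{equation}\label{eq:growth}
\|u\|^2\ge\|\ud\|^2+(1-16\kappa\|v\|)\|u-\ud\|^2\quad\text{for all feasible }u\in\mN .
\end{equation}
For every $u\in\mN$ the step $u_+$ exists and lies in $\mN$. With $\delta=\sn{u-\ud}$,
\begin{equation}\label{eq:GN}
\sn{u_+-\ud}\le\tn{u_+-\ud}\le(8\kappa\|v\|+5\kappa\delta)\,\delta\le\delta/2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\tilde A$ be an average of operators $G'(u)$ with $u\in\mN$. By (iii), $\|(\tilde A-A)e\|_Y\le\sn{e}/20$. Together with (ii) this gives
\begin{equation}\label{eq:pert}
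\sn{e}\le\tn{e}\le2(\|e\|+\|\tilde Ae\|_Y).
\end{equation}
The element $w$ in (i) has $\sn{w}\le2\|y\|_Y$, so $\|\tilde Aw-y\|_Y\le\|y\|_Y/10$. By iteration,
\begin{equation}\label{eq:right}
\text{every }y\in Y\text{ equals }\tilde Aw\text{ for some }w\text{ with }\|w\|\le2\|y\|_Y .
\end{equation}
Consequently a stationary point $u'\in\mN$ satisfies
\begin{equation}\label{eq:mult}
|\langle u',e\rangle|\le2\|u'\|\,\|G'(u')e\|_Y\quad\text{for all }e\in\mU .
\end{equation}
Since $\mN$ is convex, (iii) also gives
\begin{equation}\label{eq:taylor}
\|G(u)-G(u')-G'(u')(u-u')\|_Y\le\tfrac\kappa2\sn{u-u'}^2\quad\text{for }u,u'\in\mN .
\end{equation}
If $u,u'\in\mN$ are feasible, the average of $G'$ along the segment between them annihilates $u-u'$. Hence, by \eqref{eq:pert},
\begin{equation}\label{eq:secant}
\sn{u-u'}\le\tn{u-u'}\le2\|u-u'\| .
\end{equation}

\emph{Existence.} The feasible part of $\mN$ is weakly closed and contains $v$, so it has an element $\ud$ of least norm. By \eqref{eq:secant}, $\tn{\ud-v}\le4\|v\|$. Thus $\kappa\sn{\ud-v}\le1/100$, and $\ud$ is interior to $\mN$. As $G'(\ud)$ is onto, the Lagrange multiplier rule shows that $\ud$ is stationary.

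\emph{Uniqueness.} Let $u'\in\mN$ be stationary and $u\in\mN$ feasible. By \eqref{eq:mult} and \eqref{eq:taylor},
\begin{equation}\label{eq:inner}
|\langle u',u-u'\rangle|\le\kappa\|u'\|\sn{u-u'}^2 .
\end{equation}
For $u=v$ the right side is at most $\|u'\|\,\|v-u'\|/10$, and this forces $\|u'\|\le2\|v\|$. Now insert \eqref{eq:inner} and \eqref{eq:secant} into the identity
\[
\|u\|^2-\|u'\|^2=\|u-u'\|^2+2\langle u',u-u'\rangle .
\]
We obtain \eqref{eq:growth} with $u'$ in place of $\ud$. Taking $u=\ud$ shows that $u'=\ud$.

\emph{Iteration.} Let $\tilde A=G'(u)$ and $e=u_+-\ud$. By \eqref{eq:taylor}, $\|\tilde Ae\|_Y\le\kappa\delta^2/2$. By \eqref{eq:right} we can write $e=w+k$ with $\|w\|\le\kappa\delta^2$ and $\tilde Ak=0$. Then $\langle u_+,k\rangle=0$ and $\sn{k}\le2\|k\|$. From \eqref{eq:mult} and (iii),
\[
|\langle\ud,k\rangle|\le2\|v\|\,\|(G'(\ud)-\tilde A)k\|_Y\le4\kappa\|v\|\delta\|k\| .
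\]
Since $\|k\|^2=-\langle\ud+w,k\rangle$, we find $\|e\|\le4\kappa\|v\|\delta+2\kappa\delta^2$. Now \eqref{eq:pert} and $\kappa\delta\le6/100$ give \eqref{eq:GN}. Finally $\kappa\sn{u_+-v}\le3/100+1/100$, so $u_+\in\mN$.
\end{proof}

\section{Solving Nonlinear PDEs}\label{sec:PDE}
Subsection~\ref{sec:setup} describes the class of equations, and Subsection~\ref{sec:conv} proves the main theorem. Subsection~\ref{sec:arb} dispenses with quasi-uniformity in two settings. Subsection~\ref{sec:ex} verifies the assumptions in examples.

\subsection{Problem Setup}\label{sec:setup}
On a bounded Lipschitz domain $\Omega\subset\R^d$ consider
\begin{equation}\label{eq:PDE}
\mP(u):=L_0u+\Phi(\cdot,\bL u)=f\ \text{ in }\Omega,\qquad B_iu=g_i\ \text{ on }\Gamma_i,\quad i=1,\dots,I .
\end{equation}
Here $L_0$, $\bL=(L_1,\dots,L_Q)$ and $B_i$ are linear differential operators with $C^\infty(\R^d)$ coefficients. Their orders are at most $m$, $m'$ and $m_i$ respectively, where $m'\le m$ and $m_i<m$. The list $\bL u$ includes $u$ itself, and $\Phi(x,z)$ is $C^\infty$. Fully nonlinear equations are allowed, with $m'=m$. The unknown and the equations may be vector valued, in which case $\mU$ is a product of RKHSs.

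Each $\Gamma_i\subset\partial\Omega$ is the image, under a smooth embedding, of the closure of a bounded Lipschitz domain in $\R^{d-1}$. For $d=1$ it is a point. The $\Gamma_i$ need not cover $\partial\Omega$.

The collocation points form disjoint sets $X_0\subset\Omega$ and $X_i\subset\Gamma_i$, each with fill distance at most $h$ in its own set. Quasi-uniformity refers to their union $X$. Define the residual
\[
\mR(u)=\big(\mP(u)-f,\ B_1u-g_1,\dots,B_Iu-g_I\big),
\]
and let $G(u)$ be the vector of its values on $X_0,X_1,\dots,X_I$. The GP method is \eqref{eq:opt} with this $G$. With $m_0:=m$, we measure residuals $y=(y_0,\dots,y_I)$ by means of
\[
Z^t=H^t(\Omega)\times\prod_{i=1}^IH^{t+m-m_i-1/2}(\Gamma_i),\qquad |y|_h^2=\sum_{i=0}^Ih^{d+2m_i}|y_i|_{X_i}^2 .
\]
Applying \eqref{eq:interp} and \eqref{eq:samp} to each component gives, for $t>d/2$ and $0\le\ell\le t$,
\begin{equation}\label{eq:Zsamp}
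\|y\|_{Z^\ell}\lesssim h^{t-\ell}\|y\|_{Z^t}+h^{-m-\ell}|y|_h .
\end{equation}
From now on constants may depend on $\us$. Our first assumption concerns only the linearization at the solution.

\begin{assumption}\label{ass:lin}
Problem \eqref{eq:PDE} has a solution $\us\in H^r(\Omega)$. For some integer $\ell\ge0$ with
\[
\alpha:=r-m-2\ell-d/2>0
\]
we have
\begin{equation}\label{eq:stab}
\|\bL e\|_{L^2}\le C\|\mR'(\us)e\|_{Z^\ell}\quad\text{for all }e\in H^r(\Omega).
\end{equation}
Moreover, for each $x\in\overline\Omega$ the linear map $\pi\mapsto\big(\mP'(\us)\pi(\cdot-x)\big)(x)$, defined on homogeneous polynomials of degree $m$, is onto. The same holds for $B_i$, with $x\in\Gamma_i$ and degree $m_i$.
\end{assumption}

For a scalar equation the last condition says that the leading coefficients do not all vanish at one point. The integer $\ell$ permits a loss of derivatives. Our second assumption is global, and we need it only when $\us\notin\mU$.

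\begin{assumption}\label{ass:glob}
The function $\Phi(x,z)$ is a polynomial in $z$ of degree at most $p$, where $p\ge1$. There are $\delta,C>0$ such that for all $u\in H^r(\Omega)$:
\begin{enumerate}
\item[(i)] if $\|\mR(u)\|_\infty+\|\mR(u)\|_{Z^\ell}\le\delta$, then $\|\bL(u-\us)\|_{L^2}\le C\|\mR(u)\|_{Z^\ell}$;
\item[(ii)] if $\|B_iu-g_i\|_\infty\le\delta$ for all $i$, then
\begin{equation}\label{eq:apriori}
\|\bL u\|_\infty^p\le C\big(1+\|\mP(u)\|_\infty\big)\big(1+\|\bL u\|_{C^{m-m'}}\big).
\end{equation}
\end{enumerate}
\end{assumption}

Part (i) is a stability condition like those of \cite{Batlle,Baptista}. Neither assumption involves the kernel or the points.

\begin{exNE}
For \eqref{eq:NE} take $L_0=-\Delta$, $\bL u=u$ and $B_iu=u$, with the $\Gamma_i$ covering $\partial\Omega$. For $e\in C^1(\overline\Omega)$ we have $\|e\|_{H^{1/2}(\partial\Omega)}\lesssim\sum_i\|e\|_{H^1(\Gamma_i)}$. If $\tau$ is smooth and nondecreasing, the energy estimate for $-\Delta+\tau'(\us)$ therefore gives Assumption~\ref{ass:lin} with $\ell=0$ and any $r>2+d/2$. If $\tau$ is a polynomial of degree $p$, then \eqref{eq:apriori} follows from $|\tau(u)|\le|\mP(u)|+|L_0u|$. This last remark holds for every operator $L_0$.
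\end{exNE}

\subsection{Convergence Theory}\label{sec:conv}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:lin} hold, let $\mU=H^s(\Omega)$ for any $s\ge r$, and let the points be quasi-uniform. There is $c>0$ such that the set
\[
\mN_h=\{u\in\mU:\ |\bL(u-\us)|_{X_0}\le c\,h^\ell\}
\]
has the following properties for all small $h$.
\begin{enumerate}
\item[(a)] It contains exactly one stationary point $\ud$ of \eqref{eq:opt}. This point is the unique feasible element of $\mN_h$ of least norm, and
\[
\|\bL(\ud-\us)\|_{L^2}+\|\mR'(\us)(\ud-\us)\|_{Z^\ell}\lesssim h^{r-m-\ell}.
\]
\item[(b)] The Gauss--Newton iteration converges to $\ud$ in $\mU$ from every point of $\mN_h$. Each step at least halves $|\bL(u-\ud)|_{X_0}$, and the reduction factor is eventually $O(h^\alpha)$.
\item[(c)] Suppose that either
\begin{enumerate}
\item[(c1)] $r=s$ and $\us$ is the only solution of \eqref{eq:PDE} in $\mU$; or
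\item[(c2)] Assumption~\ref{ass:glob} holds.
\end{enumerate}
Then $\ud$ is the unique global minimizer of \eqref{eq:opt}. For every $R>0$ and all $h\le h_0(R)$, no other stationary point has norm at most $Rh^{r-s}$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas and the scaled norm
\[
\|y\|_{t,h}:=\|y\|_{L^2}+h^t\|y\|_{H^t}.
\]
Let $v$ be the function obtained from $\us$ by Lemma~\ref{lem:hermite}, with matching derivatives up to order $m$ on $X$. It is feasible, and $Ae:=G'(v)e$ consists of the values of $\mR'(\us)e$ on $X$. By that lemma, \eqref{eq:interp} and \eqref{eq:sob},
\begin{equation}\label{eq:v}
\|v\|\lesssim h^{r-s},\qquad \|v-\us\|_{H^j}+h^{d/2}\|v-\us\|_{C^j}\lesssim h^{r-j}\quad(j=0,\dots,m+\ell).
\end{equation}
The first lemma is a sampling inequality of the full order $s$ for the linearized operator, whose coefficients are only known to lie in $H^{r-m}$.

\begin{lemma}\label{lem:disc}
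In the setting of Theorem~\ref{thm:main}, every $e\in\mU$ satisfies
\[
\|\mR'(\us)e\|_{Z^\ell}+\|\bL e\|_{s-m,h}\lesssim h^{s-m-\ell}\big(\|e\|+h^{-s}|Ae|_h\big).
\]
\end{lemma}

\begin{proof}
Call the right side $E$, and put $z=\bL e$ and $S=\|z\|_{s-m,h}$. Let $b=\partial_z\Phi(\cdot,\bL\us)$ and $b_h=\partial_z\Phi(\cdot,\bL v)$. By \eqref{eq:v} and \eqref{eq:moser},
\[
\|b_h\|_\infty\lesssim1,\qquad\|b_h\|_{H^{s-m}}\lesssim h^{r-s},\qquad\|b-b_h\|_{C^\ell}\lesssim h^{\ell+\alpha}.
\]
Since $\mP'(v)e=L_0e+b_hz$, the product estimate and the trace theorem give
\[
\|\mR'(v)e\|_{Z^{s-m}}\lesssim\|e\|+h^{r-s}\|z\|_\infty\lesssim\|e\|+h^{r-s-d/2}S .
\]
Then \eqref{eq:Zsamp} yields $\|\mR'(v)e\|_{Z^\ell}\lesssim E+h^{\ell+\alpha}S$. We also have $\|(b-b_h)z\|_{H^\ell}\lesssim h^{\ell+\alpha}\|z\|_{H^\ell}\lesssim h^\alpha S$. Therefore
\[
\|\mR'(\us)e\|_{Z^\ell}\lesssim E+h^\alpha S .
\]
By \eqref{eq:stab}, $S\lesssim\|\mR'(\us)e\|_{Z^\ell}+E$. For small $h$ the term $h^\alpha S$ is absorbed.
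\end{proof}

The second lemma shows that, on bounded sets, linear stability and uniqueness imply nonlinear stability. It does not require quasi-uniform points.

\begin{lemma}\label{lem:bdd}
Let Assumption~\ref{ass:lin} hold, let $\mU$ embed continuously in $H^r(\Omega)$, and let $\us\in\mU$ be the only solution in $\mU$. Fix $R>0$. If $\|u\|\le R$, and $h$ and $|G(u)|$ are small enough, then
\[
\|\bL(u-\us)\|_{L^2}\lesssim h^{r-m-\ell}+h^{-m-\ell}|G(u)|_h .
\]
\end{lemma}

\begin{proof}
We first recall the compactness argument of \cite{CHOS}. A sequence of such functions with $h\to0$ and $|G(u)|\to0$ has a subsequence that converges weakly in $\mU$ and strongly in $C^m(\overline\Omega)$. The residual of the limit vanishes, so the limit is $\us$. Hence $z:=\bL(u-\us)$ is as small as we wish in $L^2$.

Put $\sigma=r-m$. By \eqref{eq:moser}, $z$ is bounded in $H^\sigma$ and $\mR(u)$ is bounded in $Z^\sigma$. Taylor's formula gives
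\[
\mR(u)-\mR'(\us)(u-\us)=(a[z,z],0,\dots,0),
\]
where the coefficient $a$ is bounded in $C^\ell$. Apply \eqref{eq:interp} and \eqref{eq:sob} at the scale $\eta=\|z\|_{L^2}^{1/\sigma}$ to obtain
\[
\|a[z,z]\|_{H^\ell}\lesssim\|z\|_{C^\ell}\|z\|_{H^\ell}\lesssim\eta^{2\sigma-2\ell-d/2}=\eta^\alpha\|z\|_{L^2}.
\]
Since $\eta$ is small, \eqref{eq:stab} implies $\|z\|_{L^2}\lesssim\|\mR(u)\|_{Z^\ell}$. We conclude by \eqref{eq:Zsamp} with $t=\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parts (a) and (b).} We verify Assumption~\ref{ass:abs} with
\[
\|y\|_Y=C_0h^{-s}|y|_h,\qquad\sn{e}=c_1h^{m+\ell+d/2-s}|\bL e|_{X_0},\qquad\kappa=C_1h^{s-m-2\ell-d/2},
\]
choosing $C_0$, $c_1$ and $C_1$ in this order.

Given $y$ and $x\in X_i$, Assumption~\ref{ass:lin} provides a homogeneous polynomial $\pi_x$ of degree $m_i$ such that the linearized constraint at $x$ takes the value $y(x)$ on $\pi_x(\cdot-x)$. By compactness we may take $|\pi_x|\lesssim|y(x)|$. Let $\chi$ be the cutoff of Appendix~\ref{app}, and put
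\[
w=\sum_{x\in X}\chi\big((\cdot-x)/h\big)\,\pi_x(\cdot-x).
\]
Then $Aw=y$, and \eqref{eq:bump} gives $h^s\|w\|\lesssim|y|_h$. So (i) holds for large $C_0$. Lemma~\ref{lem:disc} and \eqref{eq:sob} give (ii) for small $c_1$.

Since $\bL v=\bL\us$ on $X_0$, we have $\mN=\mN_h$ with $c=(20c_1C_1)^{-1}$. Take $C_1$ so large that $c\le1$. For $u\in\mN_h$ the values of $\bL u$ on $X_0$ then lie in a fixed ball, on which $\partial_z^2\Phi$ is bounded. The boundary constraints are affine. Hence for $u,u'\in\mN_h$,
\[
\|(G'(u)-G'(u'))e\|_Y\lesssim h^{m+d/2-s}|\bL(u-u')|_{X_0}|\bL e|_{X_0}\lesssim h^{s-m-2\ell-d/2}\sn{u-u'}\sn{e}.
\]
This is (iii) for large $C_1$. Finally $\kappa\|v\|\lesssim h^\alpha$, which tends to zero.

Proposition~\ref{prop:abs} now gives (b) and the first two assertions of (a). It also gives $\tn{\ud-v}\lesssim h^{r-s}$. The error bound follows by applying Lemma~\ref{lem:disc} to $\ud-v$ and \eqref{eq:v} to $v-\us$.

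\emph{Part (c).} Let $u$ be feasible with $\|u\|\le Rh^{r-s}$. It suffices to prove
\begin{equation}\label{eq:goal}
\|\bL(u-\us)\|_{L^2}\lesssim h^{r-m-\ell}.
\end{equation}
Indeed, \eqref{eq:goal}, \eqref{eq:v} and \eqref{eq:sob} imply
\[
|\bL(u-\us)|_{X_0}=|\bL(u-v)|_{X_0}\lesssim h^{-d/2}\|\bL(u-v)\|_{s-m,h}\lesssim h^{\ell+\alpha},
\]
so that $u\in\mN_h$ for small $h$. For large $R$ this covers every feasible $u$ with $\|u\|\le\|v\|$, and (c) follows from (a).

In case (c1), \eqref{eq:goal} is Lemma~\ref{lem:bdd}. In case (c2) we have no uniform bound on $u$ to start from. Set
\[
N=1+\|\bL u\|_\infty,\qquad\theta=h^{m-m'}N^{p-1}.
\]
The number $\theta$ compares the nonlinear terms with derivatives of order $m$ at the scale $h$. We bound the residual in terms of $\theta$, and then bound $\theta$ in terms of the residual.

The function $\mP(u)-\mP(v)$ vanishes on $X_0$. Write it as $y_1+y_2$, where $y_1=L_0(u-v)$ and $y_2=\Phi(\cdot,\bL u)-\Phi(\cdot,\bL v)$. Since $\Phi$ is a polynomial in $z$, the product estimate in \eqref{eq:moser} gives
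\[
\|y_1\|_{H^{s-m}}\lesssim h^{r-s},\qquad\|y_2\|_{H^{s-m'}}\lesssim N^{p-1}h^{r-s}.
\]
To exploit the extra smoothness of $y_2$, use Lemma~\ref{lem:hermite} to find $\tilde y_1$ that equals $y_1$ on $X_0$ and satisfies
\[
\|y_1-\tilde y_1\|_{s-m,h}+h^{s-m'}\|\tilde y_1\|_{H^{s-m'}}\lesssim h^{r-m}.
\]
By \eqref{eq:samp} with $t=s-m'$, we get $\|\tilde y_1+y_2\|_{s-m',h}\lesssim h^{r-m}(1+\theta)$. Hence $\|\mP(u)-\mP(v)\|_{s-m,h}\lesssim h^{r-m}(1+\theta)$. Adding $\mP(v)-\mP(\us)$, which is controlled by \eqref{eq:v}, we obtain
\begin{equation}\label{eq:res}
h^\ell\|\mP(u)-f\|_{H^\ell}+h^{d/2}\|\mP(u)-f\|_\infty\lesssim h^{r-m}(1+\theta).
\end{equation}
Similarly, $B_i(u-v)$ vanishes on $X_i$ and is $O(h^{r-s})$ in $H^{s-m_i-1/2}(\Gamma_i)$. Lemma~\ref{lem:tools} on $\Gamma_i$, together with \eqref{eq:v}, gives
\begin{equation}\label{eq:resb}
h^\ell\|B_iu-g_i\|_{H^{\ell+m-m_i-1/2}(\Gamma_i)}+h^{d/2}\|B_iu-g_i\|_\infty\lesssim h^{r-m}.
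\end{equation}

By \eqref{eq:resb}, inequality \eqref{eq:apriori} applies to $u$ for small $h$. By \eqref{eq:inv},
\[
h^{m-m'}\|\bL u\|_{C^{m-m'}}\lesssim N+h^{r-m'-d/2}\lesssim N .
\]
Inserting this and \eqref{eq:res} into \eqref{eq:apriori} gives $N^p\lesssim(1+h^{r-m-d/2}\theta)\,h^{m'-m}N$. Equivalently,
\[
\theta\lesssim1+h^{r-m-d/2}\,\theta .
\]
Thus $\theta\lesssim1$ for small $h$. Now \eqref{eq:res} and \eqref{eq:resb} show that $\|\mR(u)\|_\infty\to0$ and $\|\mR(u)\|_{Z^\ell}\lesssim h^{r-m-\ell}$. Assumption~\ref{ass:glob}(i) yields \eqref{eq:goal}.
\end{proof}

\begin{exNE}
We can now prove Theorem~\ref{thm:NE}(c). Every minimizer has norm at most $\|v\|\lesssim h^{r-s}$, and it satisfies \eqref{eq:goal} by Theorem~\ref{thm:NE}(b). It therefore lies in $\mN_h$, where Theorem~\ref{thm:main}(a) leaves only one candidate.
\end{exNE}

\begin{remark}
An initial guess in $\mN_h$ can be produced by refinement. Let $u_k$, $k\ge1$, be the Gauss--Newton iterates from a point of $\mN_h$. Then $\tn{u_k-v}\lesssim(2^{-k}+h^\alpha)/\kappa$. If $X'$ is quasi-uniform with parameter $h/2$, then Lemma~\ref{lem:disc}, Lemma~\ref{lem:hermite} and \eqref{eq:sob} give
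\[
|\bL(u_k-\us)|_{X_0'}\lesssim h^\ell(2^{-k}+h^\alpha).
\]
So a number of steps independent of $h$ leads from $\mN_h$ into $\mN_{h/2}$. A global search is needed only on one fixed coarse point set.
\end{remark}

\subsection{Dealing with Arbitrary Point Sets}\label{sec:arb}
When $\us\in\mU$, the convergence theorem of \cite{CHOS} asks only that $h\to0$. We give two uniqueness results that also need no separation of the points.

\subsubsection{Elliptic Problems}
The following hypothesis holds, for instance, for \eqref{eq:NE} when $\tau$ and $\partial\Omega$ are smooth, the $\Gamma_i$ cover $\partial\Omega$, and zero is not a Dirichlet eigenvalue of $-\Delta+\tau'(\us)$.

\begin{proposition}\label{prop:ell}
Let $\mU=H^s(\Omega)$ with $s>m+d/2$, and let $\us\in\mU$ be the only solution of \eqref{eq:PDE} in $\mU$. Suppose that $\mP'(\us)$ maps
\[
\mU_0=\{w\in\mU:\ B_iw=0\text{ on }\Gamma_i\text{ for all }i\}
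\]
bijectively onto $H^{s-m}(\Omega)$. Then \eqref{eq:opt} has a unique minimizer on every point set with small enough $h$.
\end{proposition}

\begin{proof}
Suppose that $u\ne u'$ are minimizers along a sequence of point sets with $h\to0$. Both converge weakly to $\us$, by the compactness argument in Lemma~\ref{lem:bdd}. Their norms are at most $\|\us\|$, so they converge strongly, as observed in \cite{LD,BEH}. By \eqref{eq:moser}, the operators $\mP'(u'):\mU_0\to H^{s-m}$ then converge to $\mP'(\us)$ in norm. They eventually have uniformly bounded inverses.

Let $e=u-u'$ and $y=\mP(u)-\mP(u')-\mP'(u')e$. Taylor's formula and \eqref{eq:moser} give $\|y\|_{H^{s-m}}\lesssim\|e\|_{C^m}\|e\|$. Choose $w\in\mU_0$ with $\mP'(u')w=y$. Then $e+w\in\ker G'(u')$. The boundary constraints are affine, and the derivative of the interior constraints maps $\mU_0$ onto its target space. The Lagrange multiplier rule therefore gives $\langle u',e+w\rangle=0$. Since $\|u\|=\|u'\|$,
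\[
\|e\|^2=-2\langle u',e\rangle=2\langle u',w\rangle\lesssim\|e\|_{C^m}\|e\| .
\]
Hence a subsequence of $e/\|e\|$ converges, weakly in $\mU$ and strongly in $C^m$, to some $\bar e\ne0$. We have $B_ie=0$ on $X_i$ and $|\mP'(u')e|\lesssim\|e\|^2$ on $X_0$. In the limit $\bar e\in\mU_0$ and $\mP'(\us)\bar e=0$, a contradiction.
\end{proof}

\subsubsection{Relaxed Constraints}
The relaxed method of \cite[Sec.~3.3.2]{CHOS} minimizes
\[
J(u)=\|u\|^2+\beta^{-2}|G(u)|^2 .
\]
Here the kernel need not be of Sobolev type. Let $M$ be the number of points, and put
\[
\epsilon=h^{r-m-\ell-d/2}+\beta h^{-m-\ell}.
\]

\begin{proposition}\label{prop:relax}
Assume the hypotheses of Lemma~\ref{lem:bdd}, and fix $R\ge\|\us\|$. If $h$ and $\sqrt M\epsilon^2/\beta$ are small enough, then $J$ has exactly one critical point $\ud$ with $J(\ud)\le R^2$. It is the unique global minimizer, and $\|\bL(\ud-\us)\|_\infty\lesssim\epsilon$.
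\end{proposition}

\begin{proof}
Minimizing $J$ is problem \eqref{eq:opt} for pairs $(u,\xi)$, with squared norm $\|u\|^2+|\xi|^2$ and constraint $G(u)-\beta\xi=0$. Its stationary points correspond to the critical points of $J$. Take
\[
v=(\us,0),\qquad\|y\|_Y=|y|/\beta,\qquad\sn{(e,\xi)}=c_1\epsilon^{-1}\max_{X_0}|\bL e|,\qquad\kappa=C_1\sqrt M\epsilon^2/\beta .
\]
Assumption~\ref{ass:abs}(i) holds with $w=(0,-y/\beta)$. Next, $|G'(\us)e|_h\le h^{d/2}\beta\tn{(e,\xi)}$. So \eqref{eq:Zsamp}, \eqref{eq:stab} and \eqref{eq:sob} give $\|\bL e\|_\infty\lesssim\epsilon\tn{(e,\xi)}$, which is (ii) for small $c_1$. Since $\epsilon\ge\beta$, we have $\max_{X_0}|\bL(u-\us)|\le(20c_1C_1)^{-1}$ on $\mN$. Thus (iii) holds for large $C_1$, by the local bound on $\partial_z^2\Phi$. Proposition~\ref{prop:abs} applies, because $\kappa$ is small.

If $J(u)\le R^2$, then $\|u\|\le R$ and $|G(u)|\le\beta R$, where $\beta\le\sqrt M\epsilon^2/\beta$ is small. Lemma~\ref{lem:bdd} and \eqref{eq:sob} give $\|\bL(u-\us)\|_\infty\lesssim\epsilon$. Hence $(u,G(u)/\beta)\in\mN$, and all the assertions follow.
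\end{proof}

For the Gaussian kernel $r$ may be taken arbitrarily large. If $M\le h^{-a}$, the proposition then covers $\beta=h^b$ for every $b>2m+2\ell+a/2$.

\subsection{Examples of Nonlinear PDEs}\label{sec:ex}
We verify Assumptions~\ref{ass:lin} and~\ref{ass:glob} for the other two equations solved in \cite{CHOS}, with general data and Dirichlet conditions. In both, $m=2$, $m'=1$, $p=2$ and $\ell=0$, and the principal part is constant and nonzero. We assume $\us\in H^r$ with $r>2+d/2$, and write $e=u-\us$ and $\rho=\mP(u)-f$.

\subsubsection{Burgers' Equation}
Let $\mP(u)=u_t-\nu u_{xx}+uu_x$, with $\nu>0$, on $\Omega=(-1,1)\times(0,1)$. The $\Gamma_i$ are the initial side and the two lateral sides, and $\bL u=(u,u_x)$. Then
\begin{equation}\label{eq:burg}
e_t-\nu e_{xx}+ue_x+\us_xe=\rho .
\end{equation}
The maximum principle gives $\|e\|_\infty\lesssim\|\mR(u)\|_\infty$, with a constant that does not depend on the drift $u$. In the situation of Assumption~\ref{ass:glob}(ii) we thus have $\|u\|_\infty\lesssim1+\|\mP(u)\|_\infty$. Landau's inequality $\|u_x\|_\infty^2\lesssim\|u\|_\infty(\|u\|_\infty+\|u_{xx}\|_\infty)$ then gives \eqref{eq:apriori}.

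If $\|\mR(u)\|_\infty\le1$, the drift in \eqref{eq:burg} is bounded. Subtract from $e$ the function that is affine in $x$ and has the same lateral values. The energy estimate and Gronwall's lemma give
\[
\|e\|_{L^2}+\|e_x\|_{L^2}\lesssim\|\rho\|_{L^2}+\sum_i\|e\|_{H^1(\Gamma_i)}.
\]
This proves Assumption~\ref{ass:glob}(i). The same estimate with drift $\us$ proves \eqref{eq:stab}.

\subsubsection{Eikonal PDE}
Let $\mP(u)=-\nu\Delta u+|\nabla u|^2$ and $\bL u=(u,\nabla u)$, with the $\Gamma_i$ covering $\partial\Omega$. The linearization $T=-\nu\Delta+2\nabla\us\cdot\nabla$ satisfies
\begin{equation}\label{eq:T}
\|w\|_\infty\lesssim\|Tw\|_\infty+\|w\|_{L^\infty(\partial\Omega)},\qquad\|w\|_{H^1}\lesssim\|Tw\|_{L^2}+\sum_i\|w\|_{H^1(\Gamma_i)}
\end{equation}
for $w\in C^2(\overline\Omega)$; see \cite[Thm.~3.7, Cor.~8.7]{GT}. The second bound implies \eqref{eq:stab}.

The Cole--Hopf variable $w=1-\exp(-e/\nu)$ solves $Tw=(1-w)\rho/\nu$. If $\|\mR(u)\|_\infty\le\delta\le1$, the first bound in \eqref{eq:T} gives $\|w\|_\infty\lesssim\delta(1+\|w\|_\infty)$. So $\|w\|_\infty\le1/2$ for small $\delta$. Then $w$ and its first derivatives are pointwise comparable with those of $e$, and the second bound gives Assumption~\ref{ass:glob}(i).

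Finally, $\|\nabla u\|_\infty^2\le\|\mP(u)\|_\infty+\nu\|\Delta u\|_\infty$. Bounded boundary values imply $\|u\|_\infty\lesssim1+\|\nabla u\|_\infty$. These two facts give \eqref{eq:apriori}.

Combining these verifications with Theorems~\ref{thm:NE} and~\ref{thm:main}, we obtain the following.

\begin{corollary}\label{cor:ex}
Consider Burgers' equation, the regularized Eikonal equation, or \eqref{eq:NE} with smooth nondecreasing $\tau$, on the domains above. Let $\us\in H^r(\Omega)$ and $\mU=H^s(\Omega)$ with $2+d/2<r\le s$. On quasi-uniform points with small $h$, the GP method has exactly one minimizer. Its error, and the first spatial derivatives of its error, are $O(h^{r-2})$ in $L^2(\Omega)$.
\end{corollary}

\section{Sharpness of the Results}\label{sec:sharp}
Subsection~\ref{sec:lower} shows that the rate is optimal when $\ell=0$. Subsection~\ref{sec:counter} shows that the two main hypotheses cannot be omitted.

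\subsection{Optimality of the Rate}\label{sec:lower}

\begin{proposition}\label{prop:lower}
Let Assumption~\ref{ass:lin} hold, and let the points be quasi-uniform with $h$ small. There is $\tilde u$ such that
\[
\|\tilde u-\us\|_{H^r}\le1,\qquad G(\tilde u)=0,\qquad\|\tilde u-\us\|_{L^2}\gtrsim h^{r-m}.
\]
\end{proposition}

\begin{proof}
Fix a nonzero $\psi\in C_c^\infty(\Omega)$, and let $t=c_0h^{r-m}$. By the surjectivity in Assumption~\ref{ass:lin}, the implicit function theorem applies uniformly in $x\in X_0$. It gives homogeneous polynomials $\pi_x$ of degree $m$, with $|\pi_x|\lesssim t$, such that $\mP(\us+t\psi+\pi_x(\cdot-x))(x)=f(x)$. Put
\[
w=\sum_{x\in X_0}\chi\big((\cdot-x)/h\big)\,\pi_x(\cdot-x),\qquad\tilde u=\us+t\psi+w .
\]
Then $G(\tilde u)=0$. There are $O(h^{-d})$ points, so \eqref{eq:bump} gives $\|w\|_{r,h}\lesssim th^m$. Both norm bounds follow for small $c_0$ and $h$.
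\end{proof}

The problems solved by $\us$ and $\tilde u$ have the same collocation data. Any method that sees only these data therefore has $L^2$ error at least $ch^{r-m}$ on one of them.

\subsection{Two Counterexamples}\label{sec:counter}
Both examples are first order systems for $u=(u_1,u_2,u_3)$ on $\Omega=(0,1)$, with boundary conditions
\[
u_2(0)=u_2(1)=u_3(0)=0 .
\]
We take $\mU=H^s(\Omega)^3$ with the product norm, $s>3/2$, and $\bL u=(u,u')$. The points form the uniform grid of spacing $h$, where $1/h$ is even. The first example shows that uniqueness of the solution does not imply uniqueness of the minimizer.

\begin{proposition}
For large $\lambda$, the system
\[
u_1'=0,\qquad u_2'=u_1^2,\qquad u_3'=1-\lambda u_1^2
\]
has the unique classical solution $(0,0,x)\in\mU$, but \eqref{eq:opt} has at least two minimizers for every $h$.
\end{proposition}

\begin{proof}
For a solution, $u_1$ is constant and $\int u_1^2=0$, which proves the first claim. Problem \eqref{eq:opt} is invariant under $u_1\mapsto-u_1$, so it suffices to exclude minimizers with $u_1=0$. Such a minimizer has the form $(0,0,w)$ with $w'=1$ on $X_0$. By the Sobolev embedding, $\|w\|\ge c_0$ with $c_0>0$ independent of $h$ and $\lambda$. Choose a smooth $q$ with $q'=1$ on $X_0$ and $q(0)=q(1)=0$. Then $(t,t^2q,(1-\lambda t^2)w)$ is feasible for every $t$. Its squared norm is
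\[
\|w\|^2+t^2\big(\|1\|^2-2\lambda\|w\|^2\big)+O(t^4).
\]
If $2\lambda c_0^2>\|1\|^2$, this is less than $\|w\|^2$ for small $t\ne0$.
\end{proof}

The second example shows that stability alone does not allow one to leave the RKHS.

\begin{proposition}\label{prop:div}
Let $r>3/2$, $\omega(x)=x(1-x)$ and $f(x)=(x-\frac12)_+^{r-1}$. The system
\[
u_1'=0,\qquad\big((1+\omega u_1^2)u_2\big)'=\omega u_1,\qquad(1+u_1^2)u_3'=f
\]
satisfies Assumption~\ref{ass:lin} with $\ell=0$, and it satisfies Assumption~\ref{ass:glob} except for part (ii). If $s>2r$, the $L^2$ norms of all minimizers of \eqref{eq:opt} tend to infinity as $h\to0$.
\end{proposition}

\begin{proof}
A solution is $\us=(0,0,(x-\frac12)_+^r/r)\in H^r$. Let $\eta=\|\mR(u)\|_{Z^0}\le1$. Since $\omega$ vanishes at both endpoints, integrating the second equation gives $|\int\omega u_1|\lesssim\eta$. The first equation then gives $\|u_1\|_{H^1}\lesssim\eta$. The last two equations give $\|u_2\|_{H^1}+\|u_3-\us_3\|_{H^1}\lesssim\eta$. This is Assumption~\ref{ass:glob}(i). The same steps apply to the linearization $(e_1',\,e_2'-\omega e_1,\,e_3')$ and prove Assumption~\ref{ass:lin}.

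Let $N=h^{(1-s)/2}$. We construct a feasible function with $u_1\equiv N$. For $u_2$ and $u_3$ take sums of bumps as in \eqref{eq:bump} that vanish on the grid. Give them the slopes $\omega N/(1+\omega N^2)$ and $f/(1+N^2)$ on $X_0$. These slopes are at most $1/N$, so the $H^s$ norms are $O(h^{1-s}/N)=O(N)$. Hence every minimizer $u$ satisfies $\|u\|\lesssim N$.

As $u_1'$ vanishes on $X_0$, Lemma~\ref{lem:tools} gives $\|u_1'\|_\infty\lesssim h^{s-3/2}N=h^{s/2-1}$. The function $t\mapsto1/(1+t^2)$ is Lipschitz, so
\[
u_3'=\frac{f}{1+u_1(0)^2}+O(h^{s/2-1})\quad\text{on }X_0 .
\]
Take the difference of a fixed integer order $k\ge s$ over the nodes $\frac12-(k-1)h,\dots,\frac12,\frac12+h$. For $f$ it equals $h^{r-1}$. For $u_3'$ it is $O(h^{s-3/2}N)=O(h^{s/2-1})$, by the Bramble--Hilbert lemma. Therefore $1+u_1(0)^2\gtrsim h^{r-s/2}\to\infty$. Since $u_1-u_1(0)\to0$ uniformly, the claim follows.
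\end{proof}

In this example Theorem~\ref{thm:main}(a) still provides a stationary point that converges at the optimal rate. It is the global minimizer that fails.

\section{Concluding Remarks}\label{sec:end}
Near the solution, the curvature of the collocation constraints times the norm of the minimizer is $O(h^\alpha)$. The order of the kernel cancels in this product. This accounts for uniqueness and for the convergence of Gauss--Newton, even when the RKHS does not contain the solution. Whether the accurate stationary point is also the global minimizer depends on the equation far from its solution. Theorem~\ref{thm:main}(c) gives sufficient conditions, and Proposition~\ref{prop:div} shows that some condition is needed.

The results have limits. The boundary operators are linear, and the solutions are classical up to the boundary. For $\us\notin\mU$ we need Sobolev kernels and quasi-uniform points. We do not claim that the rate, or the condition $r>m+2\ell+d/2$, is sharp when $\ell>0$. For the Gaussian kernel we have proved uniqueness only under relaxed constraints.

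\appendix
\section{Scaled Sobolev Inequalities}\label{app}
This appendix records the standard facts used above. Those in Lemma~\ref{lem:tools} apply to $\Omega$ and, through their parametrizations, to the $\Gamma_i$.

\subsection{Embedding, Sampling and Products}

\begin{lemma}\label{lem:tools}
Let $D\subset\R^k$ be a bounded Lipschitz domain and $X\subset\overline D$ a finite set. Let $j\ge0$ be an integer, $t>j+k/2$ and $0\le a\le t$. Then
\begin{gather}
\|y\|_{a,h}\lesssim\|y\|_{t,h},\label{eq:interp}\\
h^{j+k/2}\|y\|_{C^j}\lesssim\|y\|_{t,h},\qquad h^{j+k/2}|D^jy|_X\lesssim\|y\|_{t,h},\label{eq:sob}\\
h^j\|y\|_{C^j}\lesssim\|y\|_\infty+h^{t-k/2}\|y\|_{H^t},\label{eq:inv}\\
\|y\|_{t,h}\lesssim h^t\|y\|_{H^t}+h^{k/2}|y|_X .\label{eq:samp}
\end{gather}
The second bound in \eqref{eq:sob} requires the points of $X$ to be $\gamma h$ apart, and \eqref{eq:samp} requires fill distance at most $h$. Moreover, for smooth $\Psi$,
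\begin{equation}\label{eq:moser}
\|yz\|_{H^t}\lesssim\|y\|_\infty\|z\|_{H^t}+\|y\|_{H^t}\|z\|_\infty,\qquad\|\Psi(\cdot,y)\|_{H^t}\le C(\|y\|_\infty)(1+\|y\|_{H^t}).
\end{equation}
\end{lemma}

\begin{proof}
Stein's extension operator \cite[Ch.~VI]{Stein} is bounded simultaneously on $L^2$, $L^\infty$ and $H^t$. For all claims but \eqref{eq:samp} we may therefore work on $\R^k$. There \eqref{eq:interp} follows from Plancherel's theorem. After the dilation $x\mapsto hx$, \eqref{eq:sob} is the Sobolev embedding, summed over balls of bounded overlap for the second bound. For \eqref{eq:inv}, split $y$ at frequency $1/h$. Apply Bernstein's inequality to the low frequencies and the Cauchy--Schwarz inequality to the high ones. The bounds \eqref{eq:moser} are the Moser estimates \cite[Ch.~3]{Taylor}. Finally, \eqref{eq:samp} is the sampling inequality \cite[Thm.~4.1]{ALT} with all integrability exponents equal to two.
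\end{proof}

\subsection{Smoothing with Prescribed Derivatives}
Let $X\subset\overline\Omega$ have separation at least $\gamma h$. Fix a smooth cutoff $\chi$ that equals one near the origin and is supported in the open ball of radius $\gamma/2$. For polynomials $\pi_x$ of bounded degree, with $|\pi_x|$ the norm of the coefficient vector, and for every $a\ge0$,
\begin{equation}\label{eq:bump}
\Big\|\sum_{x\in X}(\chi\pi_x)\big((\cdot-x)/h\big)\Big\|_{a,h}\lesssim h^{d/2}\Big(\sum_{x\in X}|\pi_x|^2\Big)^{1/2}.
\end{equation}
For integer $a$ this follows by scaling, because the supports are disjoint. For other $a$ it follows from \eqref{eq:interp}. The next lemma is a version with derivatives of the construction in \cite{BL}.

\begin{lemma}\label{lem:hermite}
Let $t'\ge t>j+d/2$ and $y\in H^t(\Omega)$. There is a smooth $\tilde y$ whose derivatives up to order $j$ agree with those of $y$ on $X$, such that
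\[
\|y-\tilde y\|_{t,h}+h^{t'}\|\tilde y\|_{H^{t'}}\lesssim h^t\|y\|_{H^t}.
\]
If only $y\in C^2(\overline\Omega)$, and $j=2$ and $t'>2$, then $\tilde y$ can be chosen so that $\|y-\tilde y\|_{H^2}+h^{t'-2}\|\tilde y\|_{H^{t'}}\to0$ as $h\to0$.
\end{lemma}

\begin{proof}
Extend $y$ to $\R^d$, and define $y_h$ by $\widehat{y_h}(\xi)=\zeta(h\xi)\hat y(\xi)$. Here $\zeta\in C_c^\infty$ is even and equals one near the origin. By Plancherel's theorem the first estimate holds with $y_h$ in place of $\tilde y$. For $x\in X$ let $\pi_x((\cdot-x)/h)$ be the Taylor polynomial of degree $j$ of $y-y_h$ at $x$. Define $\tilde y$ as $y_h$ plus the sum in \eqref{eq:bump}; it has the required derivatives on $X$. By \eqref{eq:sob},
\[
h^{d/2}\Big(\sum_x|\pi_x|^2\Big)^{1/2}\lesssim\|y-y_h\|_{t,h}\lesssim h^t\|y\|_{H^t},
\]
and \eqref{eq:bump} completes the first claim.

For the second claim extend $y$ to $C_c^2(\R^d)$. Dominated convergence gives $\|y-y_h\|_{H^2}+h^{t'-2}\|y_h\|_{H^{t'}}\to0$. The convolution kernel is a Schwartz function whose moments of positive order vanish, and $D^2y$ is uniformly continuous. Taylor's formula therefore gives $\|D^i(y-y_h)\|_\infty=o(h^{2-i})$ for $i\le2$. Thus $|\pi_x|=o(h^2)$ uniformly. There are $O(h^{-d})$ points, so the right side of \eqref{eq:bump} is $o(h^2)$. Taking $a=2$ and $a=t'$ proves the claim.
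\end{proof}

\end{document}
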